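\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\grad}{grad}
\newcommand{\On}{\mathbb{O}(n)}

\title{A short convergence proof for gradient descent to the polar factor of a square matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alimisis and Vandereycken proved that gradient descent in the orthogonal group solves the orthogonal Procrustes problem at a linear rate for invertible matrices and at rate $\mathcal{O}(1/t)$ in general. We give a short proof of both theorems, with the same hypotheses and constants. We bound the error after one step by the Frobenius norm of an explicit matrix and evaluate this norm on a basis of eigenvectors. The linear rate then follows without curvature comparison, a Hessian or a convexity-like inequality. A brief additional argument extends both rates to almost every starting point in the connected component of the minimizer.
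\end{abstract}

\section{Introduction}

Every real square matrix is the product of an orthogonal matrix, called a polar factor, and a symmetric positive semidefinite matrix. If $C\in\mathbb{R}^{n\times n}$ has the singular value decomposition $C=U\Sigma V^T$, then $VU^T$ is a polar factor of $C^T$. It also minimizes
\begin{equation*}
    f(X):=-\Tr(CX)
\end{equation*}
over the orthogonal group $\On$. For $C=B^TA$, this minimization is the orthogonal Procrustes problem of fitting $AX$ to $B$ in the least squares sense \cite{schonemann}.

Although $f$ is not geodesically convex, Alimisis and Vandereycken \cite{polar} obtained explicit rates for Riemannian gradient descent started at distance less than $\pi$ from a minimizer $X_*$. Their main theorem (\cite{polar}, Theorem 10) gives linear convergence of the iterates when $C$ is invertible. Its companion (\cite{polar}, Theorem 11) gives algebraic convergence of the function values for every $C\neq0$. We reprove them as Theorems \ref{thm:linear} and \ref{thm:algebraic}.

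The idea is as follows. The matrix $P:=CX_*$ is symmetric positive semidefinite. A gradient step of size $\eta$ takes $X=X_*e^{\Omega}$ to $X_+=X_*e^{\Omega}e^{-\eta G}$, where $G=\frac12(Pe^{\Omega}-e^{-\Omega}P)$. We use the bounds
\begin{equation}
\label{eq:idea}
    \dist(X_+,X_*)\leq\|\Omega-\eta G\|\leq\|\Omega-\eta P(e^{\Omega}-I)\|.
\end{equation}
The first comes from the length of an explicit curve. The second holds because the middle matrix is the skew-symmetric part of the last one. In the last matrix nothing multiplies $P$ from the left, so on an eigenvector of $\Omega$ every occurrence of $\Omega$ becomes a scalar. What remains is the inequality $r\sin r\geq\sin^2r$ for $|r|\leq\pi$.

\section{Related work}

In practice, polar factors are computed with the SVD or with Newton and Pad\'e iterations (\cite{higham}, Chapter 8), and the interest of gradient methods is mainly theoretical. In continuous time, the gradient flow of $f$ is linearized by the Cayley transform and can be integrated explicitly; see Dynnikov and Veselov (\cite{dynnikov}, Section 2).

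The closest work is \cite{polar}, which contains the only earlier proof of the two discrete rates that we know of. It follows a strategy used for the symmetric eigenvalue problem in \cite{eigen}; see also the thesis \cite{thesis}. Its longest part is a computation with $2\times2$ blocks that proves weak-quasi-convexity (Proposition 3 there). This is combined with quadratic growth into weak-quasi-strong-convexity (Propositions 4 and 5). The gradient is bounded through the Riemannian Hessian (Proposition 7), the step is shown to stay in the injectivity domain (Lemmas 1 and 8), and Toponogov's theorem converts these estimates into a bound on distances (Proposition 2). Of these ingredients, our proof of the linear rate keeps only quadratic growth, which we reprove.

Several of our steps have earlier sources. Lemma \ref{lem:curve} and its one-line proof are taken from Antezana, Larotonda and Varela (\cite{antezana}, proof of Theorem 4.5). Lemma \ref{lem:P} is classical \cite{schonemann}. Identity \eqref{eq:cost} appears in real block form in the proof of Proposition 4 of \cite{polar}, and a variant of the scalar inequality \eqref{eq:scalar} ends the proof of Proposition 3 there. The induction and telescoping that turn a one-step estimate into rates are standard and are also used in \cite{polar}. Our contribution is the second inequality in \eqref{eq:idea}, the resulting direct proof of the one-step estimate (Proposition \ref{prop:step}), and the extension in Proposition \ref{prop:angle}.

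\section{Geometry of the orthogonal group}

We write $\langle A,B\rangle=\Tr(B^TA)$ and $\sk(A)=\frac12(A-A^T)$. The norm $\|\cdot\|$ is the Frobenius norm for matrices and the Euclidean norm for vectors, so $\|\sk(A)\|\leq\|A\|$. The spectral norm is $\|\cdot\|_2$, the conjugate transpose is $(\cdot)^H$, and $\preceq$ is the positive semidefinite order.

Lengths of curves in $\On$ are measured in the Frobenius norm, and $\dist(X,Y)$ is the infimum of the lengths of curves from $X$ to $Y$. The tangent vectors at $X$ are the matrices $X\Omega$ with $\Omega$ real and skew-symmetric, and the geodesics are the curves $s\mapsto Xe^{s\Omega}$ (see \cite{edelman}). As in any compact Riemannian manifold, two points $X,Y$ of the same connected component are joined by a shortest geodesic. Thus we can write
\begin{equation}
\label{eq:log}
    Y=Xe^{\Omega},\qquad \dist^2(X,Y)=\|\Omega\|^2=\sum_{k=1}^n r_k^2,
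\end{equation}
where $ir_1,\dots,ir_n$ are the eigenvalues of $\Omega$. Here $|r_k|\leq\pi$, since otherwise reducing a rotation angle modulo $2\pi$ would give a shorter geodesic.

\begin{lemma}
\label{lem:curve}
For $X\in\On$ and skew-symmetric $A,B$, we have
\begin{equation*}
    \dist(X,Xe^Ae^B)\leq\|A+B\|.
\end{equation*}
\end{lemma}

\begin{proof}
The curve $Xe^{sA}e^{sB}$, $0\leq s\leq1$, joins the two points, and its velocity $Xe^{sA}(A+B)e^{sB}$ has norm $\|A+B\|$.
\end{proof}

\section{Growth properties of orthogonal Procrustes}
\label{sec:growth}

From now on, $C\neq0$, $X_*$ is any global minimizer of $f$, and
\begin{equation*}
    f_*:=f(X_*),\qquad \sigma:=\sigma_{\min}(C),\qquad L:=\sigma_{\max}(C).
\end{equation*}

\paragraph{Riemannian gradient:}
The derivative of $f$ at $X$ along a tangent vector $XA$ is $-\Tr(CXA)=\langle\sk(CX),A\rangle$. Hence
\begin{equation*}
    \grad f(X)=X\sk(CX).
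\end{equation*}

\begin{lemma}
\label{lem:P}
The matrix $P:=CX_*$ is symmetric, with eigenvalues in $[\sigma,L]$.
\end{lemma}

\begin{proof}
Let $C=\sum_j\sigma_ju_jv_j^T$ be an SVD. Then $\Tr(CX)=\sum_j\sigma_jv_j^TXu_j$ attains its maximum $\sum_j\sigma_j$ exactly when $Xu_j=v_j$ for all $j$ with $\sigma_j>0$. Therefore $CX_*=\sum_j\sigma_ju_ju_j^T$.
\end{proof}

\paragraph{Angles and weights:}
Given $X$ in the component of $X_*$, write $X=X_*e^{\Omega}$ as in \eqref{eq:log}, so that $CX=Pe^{\Omega}$. The largest rotation angle of $X_*^TX$ is
\begin{equation*}
    \rho(X):=\max_k|r_k|\leq\dist(X,X_*).
\end{equation*}
Choose an orthonormal basis $w_1,\dots,w_n$ of $\mathbb{C}^n$ with $\Omega w_k=ir_kw_k$, and set $p_k:=w_k^HPw_k$. Lemma \ref{lem:P} gives $\sigma I\preceq P\preceq LI$ and $P^2\preceq LP$, so
\begin{equation}
\label{eq:weights}
    \sigma\leq p_k\leq L,\qquad \|Pw_k\|^2\leq Lp_k.
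\end{equation}

\begin{proposition}[Quadratic growth]
\label{prop:growth}
For $X$ in the component of $X_*$, we have
\begin{equation}
\label{eq:cost}
    f(X)-f_*=\sum_k p_k(1-\cos r_k),
\end{equation}
and consequently
\begin{equation*}
    \frac{2\sigma}{\pi^2}\dist^2(X,X_*)\leq f(X)-f_*\leq\frac L2\dist^2(X,X_*).
\end{equation*}
\end{proposition}

\begin{proof}
Take real parts in $f(X)-f_*=\Tr(P(I-e^{\Omega}))=\sum_kp_k(1-e^{ir_k})$. The bounds follow from \eqref{eq:weights} and $2r^2/\pi^2\leq1-\cos r\leq r^2/2$ for $|r|\leq\pi$.
\end{proof}

\section{Convergence of Riemannian gradient descent}

With a fixed step size $\eta>0$, the iteration $X_{t+1}=\exp_{X_t}(-\eta\grad f(X_t))$ is
\begin{equation}
\label{eq:RGD}
    X_{t+1}=X_te^{-\eta\sk(CX_t)}.
\end{equation}
It stays in the component of $X_0$. Both rates come from the next estimate.

\begin{proposition}[One step]
\label{prop:step}
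Let $X$ be in the component of $X_*$, and set $G:=\sk(CX)$ and $X_+:=Xe^{-\eta G}$. Then
\begin{equation*}
    \dist^2(X_+,X_*)\leq\dist^2(X,X_*)-2\eta\,\bigl(1+\cos\rho(X)-\eta L\bigr)\,(f(X)-f_*).
\end{equation*}
\end{proposition}

\begin{proof}
Let $M:=\Omega-\eta P(e^{\Omega}-I)$. Since $P$ is symmetric, $\sk(M)=\Omega-\eta G$. Applying Lemma \ref{lem:curve} to $X_+=X_*e^{\Omega}e^{-\eta G}$ gives
\begin{equation*}
    \dist^2(X_+,X_*)\leq\|\sk(M)\|^2\leq\|M\|^2=\sum_k\|Mw_k\|^2.
\end{equation*}
Now $Mw_k=ir_kw_k-\eta(e^{ir_k}-1)Pw_k$, so
\begin{equation*}
    \|Mw_k\|^2=r_k^2-2\eta\,p_k\,r_k\sin r_k+2\eta^2(1-\cos r_k)\|Pw_k\|^2.
\end{equation*}
Because $|r_k|\leq\rho(X)\leq\pi$, we have
\begin{equation}
\label{eq:scalar}
    r_k\sin r_k\geq\sin^2r_k=1-\cos^2r_k\geq(1+\cos\rho(X))(1-\cos r_k).
\end{equation}
Together with \eqref{eq:weights}, this yields
\begin{equation*}
    \|Mw_k\|^2\leq r_k^2-2\eta\,\bigl(1+\cos\rho(X)-\eta L\bigr)\,p_k(1-\cos r_k).
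\end{equation*}
Sum over $k$ and use \eqref{eq:log} and \eqref{eq:cost}.
\end{proof}

We abbreviate $d_t:=\dist(X_t,X_*)$ and $\Delta_t:=f(X_t)-f_*$.

\begin{theorem}[Linear rate; \cite{polar}, Theorem 10]
\label{thm:linear}
Let $C$ be invertible. Assume that $d_0<\pi$ and $0<\eta\leq c/(4L)$, where $c:=1+\cos d_0$. Then the iterates \eqref{eq:RGD} satisfy
\begin{equation*}
    \dist^2(X_t,X_*)\leq\left(1-\frac{c\,\sigma\eta}{\pi^2}\right)^t\dist^2(X_0,X_*)\qquad\text{for all }t\geq0.
\end{equation*}
\end{theorem}

\begin{proof}
If $d_t\leq d_0$, then $\rho(X_t)\leq d_0<\pi$, so $1+\cos\rho(X_t)-\eta L\geq c/2$. Proposition \ref{prop:step} then gives
\begin{equation}
\label{eq:decrease}
    d_{t+1}^2\leq d_t^2-c\,\eta\,\Delta_t.
\end{equation}
In particular $d_{t+1}\leq d_0$, so \eqref{eq:decrease} holds for all $t$ by induction. By Proposition \ref{prop:growth}, $\Delta_t\geq\sigma d_t^2/\pi^2$. Hence $d_{t+1}^2\leq(1-c\sigma\eta/\pi^2)\,d_t^2$, where the factor is positive because $c\sigma\eta\leq1$.
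\end{proof}

This completes the proof of the main theorem. For the algebraic rate we also need that the function values do not increase.

\begin{theorem}[Algebraic rate; \cite{polar}, Theorem 11]
\label{thm:algebraic}
Let $C\neq0$ be arbitrary, and let $d_0$, $c$ and $\eta$ be as in Theorem \ref{thm:linear}. Then
\begin{equation*}
    f(X_t)-f_*\leq\frac{2L+1/\eta}{c\,t+4}\,\dist^2(X_0,X_*)\qquad\text{for all }t\geq0.
\end{equation*}
\end{theorem}

\begin{proof}
With $G=\sk(CX_t)$, the function $\varphi(s):=f(X_te^{-sG})$ satisfies
\begin{equation*}
    \varphi'(0)=-\|G\|^2,\qquad \varphi''(s)=\langle CX_te^{-sG}G,G\rangle\leq L\|G\|^2.
\end{equation*}
As $\eta L\leq1$, we get $\varphi'\leq0$ on $[0,\eta]$, and so $\Delta_{t+1}\leq\Delta_t$. The proof of \eqref{eq:decrease} did not use invertibility. Summing that inequality, and using the upper bound in Proposition \ref{prop:growth}, we obtain
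\begin{equation*}
    c\,t\,\Delta_t\leq c\sum_{j=0}^{t-1}\Delta_j\leq\frac{d_0^2}{\eta},
    \qquad
    4\Delta_t\leq4\Delta_0\leq2Ld_0^2.
\end{equation*}
The claim is the sum of these two bounds.
\end{proof}

\begin{remark}
The convexity-like structure found in \cite{polar} can be read off from the same formulas. If $\rho(X)<\pi$, the Riemannian logarithm is $\log_X(X_*)=-X\Omega$, and \eqref{eq:cost} and \eqref{eq:scalar} give
\begin{align*}
    \langle\grad f(X),-\log_X(X_*)\rangle&=-\Tr(Pe^{\Omega}\Omega)=\sum_kp_kr_k\sin r_k\\
    &\geq(1+\cos\rho(X))(f(X)-f_*).
\end{align*}
This is weak-quasi-convexity (\cite{polar}, Proposition 3), with the constant doubled. Multiplying by $4/(1+\cos\rho(X))$ and using Proposition \ref{prop:growth} gives weak-quasi-strong-convexity (\cite{polar}, Proposition 5):
\begin{equation*}
    \frac{4\,\langle\grad f(X),-\log_X(X_*)\rangle}{1+\cos\rho(X)}\geq f(X)-f_*+\frac{2\sigma}{\pi^2}\dist^2(X,X_*).
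\end{equation*}
\end{remark}

We close with an extension, on which nothing above depends. The hypothesis $d_0<\pi$ served only to bound $\rho(X_t)$. This angle can be controlled directly by measuring the curve of Lemma \ref{lem:curve} in the spectral norm.

\begin{proposition}[The largest angle does not increase]
\label{prop:angle}
In the setting of Proposition \ref{prop:step}, if $\rho(X)<\pi$ and $\eta L\leq1+\cos\rho(X)$, then $\rho(X_+)\leq\rho(X)$. Consequently, Theorems \ref{thm:linear} and \ref{thm:algebraic} remain true with the hypothesis $\rho(X_0)<\pi$ in place of $d_0<\pi$, and with $c:=1+\cos\rho(X_0)$.
\end{proposition}

\begin{proof}
Write $\rho=\rho(X)$. If $\rho=0$, then $X_+=X=X_*$, so assume $\rho>0$. Put $E_\pm:=e^{\Omega}-e^{\pm i\rho}I$. Expanding the products shows that
\begin{equation*}
    4i\sin(\rho)\,G=E_+^HPE_+-E_-^HPE_-\preceq L\,E_+^HE_+.
\end{equation*}
Since $\eta L/\sin\rho\leq\cot(\rho/2)\leq2/\rho$, it follows that
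\begin{equation*}
    -i(\Omega-\eta G)\preceq-i\Omega+\frac{1}{2\rho}E_+^HE_+.
\end{equation*}
The matrix on the right has eigenvectors $w_k$. As $0\leq\rho-r_k\leq2\rho$, its eigenvalues satisfy
\begin{equation*}
    r_k+\frac{|e^{ir_k}-e^{i\rho}|^2}{2\rho}\leq r_k+\frac{(\rho-r_k)^2}{2\rho}\leq\rho.
\end{equation*}
The spectrum of a real skew-symmetric matrix is symmetric about $0$, so $\|\Omega-\eta G\|_2\leq\rho$.

Let $w$ be a unit eigenvector of $X_*^TX_+=e^{\Omega}e^{-\eta G}$ with eigenvalue $e^{ir}$, $|r|\leq\pi$. The curve $e^{s\Omega}e^{-s\eta G}w$, $0\leq s\leq1$, lies on the unit sphere of $\mathbb{C}^n$ and has speed at most $\rho$. Its endpoints $w$ and $e^{ir}w$ are at spherical distance $|r|$. Hence $|r|\leq\rho$, which proves the first claim.

Under the modified hypotheses, induction now gives $\rho(X_t)\leq\rho(X_0)$ for all $t$. Proposition \ref{prop:step} then yields \eqref{eq:decrease} with the new $c$, and both rates follow as before.
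\end{proof}

\section{Discussion}

Both rates of \cite{polar} follow from the single inequality \eqref{eq:decrease}. Its proof uses only that $CX_*$ is symmetric with eigenvalues in $[0,L]$, and the smallest singular value enters afterwards through quadratic growth.

The condition $\rho(X_0)<\pi$ in Proposition \ref{prop:angle} says that $\det(X_0+X_*)\neq0$. This determinant is a real analytic function of $X_0$ that does not vanish at $X_*$, so the condition holds almost everywhere in the component of $X_*$. The admissible step size in that result does, however, tend to zero as $\rho(X_0)$ approaches $\pi$.

We have not treated rectangular matrices, a question raised in \cite{polar}. Our argument writes the next iterate as $X_*$ times a product of two exponentials, and this step would need a substitute on the Stiefel manifold.

\end{document}
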